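# The Price of Symmetry in Rational ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

If a ReLU network with real weights computes a function that is invariant under a permutation group $G$, then averaging over $G$ gives an equivariant network of the same depth. Averkov, Hojny, and Merkert [ICLR 2025] study networks whose weights are $N$-ary fractions, and such networks cannot in general divide by $|G|$.

We determine, for every $G$ and $N$, which functions have equivariant networks with $N$-ary weights. Let $D$ be the largest number of hidden layers that an ordinary $N$-ary network needs for $f$ after the inputs have been averaged over a subgroup of $G$. Then $f$ has an equivariant network if and only if $D$ is finite. For $D\ge2$, the optimal number of hidden layers is $D$ or $D+1$, and the extra layer can be necessary. We also show that the known logarithmic depth bound for $\max\{0,x_1,\dots,x_n\}$ persists when the output of the network may be averaged over any permutation group.

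## 1 Introduction

The depth that a ReLU network needs to represent a function exactly depends on the numbers available as weights. The standard test function is $F_n=\max\{0,x_1,\dots,x_n\}$. With integer weights, $\lceil\log_2(n+1)\rceil$ hidden layers are sufficient (Arora et al., 2018) and necessary (Haase et al., 2023). Averkov et al. (2025) considered the ring $R=\mathbb Z[1/N]$ of $N$-ary fractions and proved the lower bound $\lceil\log_p(n+1)\rceil$ for every prime $p\nmid N$. With arbitrary rational weights, two hidden layers suffice (Brunck et al., 2026).

The function $F_n$ is symmetric, and symmetry is usually built into a network by sharing weights. Let $G\le S_n$ be a group of permutations of the inputs. A *$G$-network* is a ReLU network in which $G$ also acts by permutations on the neurons of each hidden layer, and trivially on the output, so that every affine map of the network commutes with the actions. This covers convolutional networks with circular padding, group convolutions (Cohen & Welling, 2016), and sum-pooling networks on sets (Zaheer et al., 2017).

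With real weights, this requirement costs no depth. An invariant function $f$ satisfies

$$f(x)=\frac1{|G|}\sum_{\gamma\in G}f(\gamma x),\tag{1}$$

so $|G|$ copies of any network for $f$ form a $G$-network. If $1/|G|\notin R$, the argument is not available.

**Question 1.** Which functions are represented by $G$-networks whose weights are $N$-ary fractions, and with how many hidden layers?

Write $\operatorname{lay}(f)$ for the least number of hidden layers of a network with weights in $R$ that represents $f$. Write $\operatorname{lay}_G(f)$ for the same minimum over $G$-networks. Both may be infinite. For a subgroup $H\le G$, let $\pi_H\colon\mathbb R^n\to\mathbb R^n$ replace each coordinate by the mean over its $H$-orbit. Our main result reduces Question 1 to ordinary networks.

**Theorem 2.** *Let $G\le S_n$, let $f\colon\mathbb R^n\to\mathbb R$ be $G$-invariant, and put*

$$D=\max_{H\le G}\ \operatorname{lay}(f\circ\pi_H).$$

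*A $G$-network with weights in $R$ represents $f$ if and only if $D<\infty$, that is, if and only if every $f\circ\pi_H$ is continuous piecewise linear with slopes in $R^n$. In this case,*

$$D\le\operatorname{lay}_G(f)\le\max\{D,2\}+1\qquad\text{and}\qquad\operatorname{lay}_G(f)\le\lceil\log_2(n+1)\rceil .$$

The lower bound is elementary. The substance of the theorem is that there is no other obstruction, and that the loss in depth does not grow with the group.

**Corollary 3.** *Let $G\le S_n$ and $\nu=\operatorname{lcm}(1,\dots,n)$.*

*(a) A $G$-network with weights in $R$ represents $F_n$ if and only if every prime factor of $|G|$ divides $N$.*

*(b) If $f$ is $G$-invariant and $\operatorname{lay}(f)\le k$ with $k\ge2$, then $\operatorname{lay}_G(\nu f)\le k+1$. The factor $\nu$ is optimal: for $\lambda\in\mathbb N$, an $S_n$-network with integer weights represents $\lambda F_n$ if and only if $\nu$ divides $\lambda$.*

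For example, no network with decimal weights that is equivariant under cyclic shifts represents $\max\{0,x_1,x_2,x_3\}$, whatever its size. Part (b) says that one more layer reduces the denominator $n!$ in (1) to $\nu=e^{(1+o(1))n}$.

The extra layer in Theorem 2 cannot be removed.

**Theorem 4.** *Let $N$ be odd; this includes integer weights. For every $k\ge2$, there are a group $G$ of order two and a $G$-invariant function $f$ with $D=k$ and $\operatorname{lay}_G(f)=k+1$.*

One can avoid the obstruction in Corollary 3(a) by granting the division in (1) for free. This is what happens in a convolutional network that ends in global average pooling, or when a prediction is averaged over all orderings of the input (Murphy et al., 2019). Division by $n!$ inverts every prime up to $n$, so the bound of Averkov et al. (2025) says nothing about this model. Moreover, the two-layer constructions of Rueß et al. (2026) and the combinatorial one of Brunck et al. (2026) are built from sums over all orderings. Nevertheless, the logarithmic bound persists.

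**Theorem 5.** *Let $G\le S_n$ and $\lambda\in\mathbb N$, and let $p$ be a prime with $p\nmid\lambda N$. If*

$$\lambda F_n(x)=\frac1{|G|}\sum_{\gamma\in G}g(\gamma x)\qquad\text{for all }x\in\mathbb R^n,$$

*then $\operatorname{lay}(g)\ge\lceil\log_p(n+1)\rceil$.*

The trivial group gives the theorem of Averkov et al. (2025). For integer weights and odd $\lambda$, the bound with $p=2$ is attained. Theorems 2 and 5 together show that it matters where a network pools.

**Corollary 6.** *Let $n$ be even, let the weights be integers, and put $f=(n+1)!\,F_n$. Then $\operatorname{lay}_{S_n}(f)\le3$, whereas every $g$ with $f=\sum_{\gamma\in S_n}g\circ\gamma$ needs at least $\lceil\log_2(n+1)\rceil$ hidden layers.*

**Outline** We first fix notation and discuss earlier work. Section 2 explains the strategy and collects the tools. Section 3 contains the construction of $G$-networks, an invariant for the lower bounds, and the proofs of the results above. Section 4 concludes. Two routine proofs are in the appendix.

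**Basic Notation for ReLU Networks** Throughout, $R=\mathbb Z[1/N]$ with $N\ge1$, and $t_+=\max\{0,t\}$. Following Averkov et al. (2025), $\operatorname{ReLU}^R_n(k)$ is the set of functions on $\mathbb R^n$ represented with $k$ hidden layers, weights in $R$, and real biases. The subset $\operatorname{ReLU}^{R,0}_n(k)$ consists of those represented with all biases zero. These sets are $R$-modules, increase with $k$, and are preserved by linear substitutions with integer matrices.

The *slopes* of a continuous piecewise linear (CPWL) function are the gradients of its finitely many full-dimensional pieces. If $T$ is linear, every slope of $f\circ T$ has the form $T^\top a$ for a slope $a$ of $f$.

**Related Literature** Hertrich et al. (2021) conjectured that $F_n$ needs $\lceil\log_2(n+1)\rceil$ hidden layers with real weights. This was refuted by Bakaev et al. (2026), improved further by Rueß et al. (2026), and settled by Brunck et al. (2026); see also Zimmermann (2026). Cheng (2026) studies which multiples of $F_n$ have integer networks with two hidden layers. Rueß et al. use symmetrization over $\mathbb Q$, where it is free.

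Equivariance through weight sharing is treated by Wood & Shawe-Taylor (1996) and Ravanbakhsh et al. (2017). Yarotsky (2022) uses (1) for universal approximation. Agrawal & Ostrowski (2022) and Shahverdi et al. (2026) study when the symmetry of a function forces symmetry in the layers of a network. These works allow real weights. We are not aware of earlier work on Question 1.

## 2 Proof Strategy and Theoretical Concepts

The difficulty in Theorem 2 comes from inputs that are fixed by a non-identity element of $G$. An invariant function that vanishes on all such inputs can be cut into pieces that $G$ permutes freely, at the cost of one layer. Cutting along the fixed subspaces one after another would cost a layer at each step of a chain of subgroups.

We avoid this loss with a linear operator that needs no additional layer. If $G$ is a $p$-group, iterating the operator makes the slopes along the fixed subspaces divisible by an arbitrarily high power of $p$. Functions with sufficiently divisible slopes need only two hidden layers, so this part can be subtracted, and a single cut remains. Two ingredients are borrowed from group theory: the reduction to Sylow subgroups by transfer (Brown, 1982), and a cancellation in the subgroup lattice of the kind used by Brown (1975).

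For Theorems 4 and 5, we follow the proposal of Averkov et al. (2025) to separate depths by an additive invariant. Their invariant is a volume modulo $p$, which does not allow division by $|G|$. We use the linear coefficient of the Ehrhart polynomial, a rational number, and bound its denominator.

**Some Basic Notation** We identify permutations with their matrices, and write $fT$ for $f\circ T$ when $T$ is linear. Thus $\pi_H=\frac1{|H|}\sum_{\gamma\in H}\gamma$ is a symmetric matrix. If $K$ normalizes $H$, then $\pi_H\pi_K=\pi_{HK}$. If $H\le K$, then $\pi_H\pi_K=\pi_K$. The *transfer* of an $H$-invariant function $g$ is the $G$-invariant function

$$\operatorname{Tr}_H^Gg=\sum_{H\gamma\in H\backslash G}g\gamma .$$

It satisfies $\operatorname{Tr}_K^G\operatorname{Tr}_H^K=\operatorname{Tr}_H^G$.

Suppose that $H$ has $m$ orbits on $[n]=\{1,\dots,n\}$. Let $s_H\colon\mathbb R^n\to\mathbb R^m$ form the sums over the orbits. Let $r_H\colon\mathbb R^m\to\mathbb R^n$ put each entry into one chosen coordinate of its orbit, with zeros elsewhere. Both matrices are integral, and

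$$s_Hr_H=\mathrm{id},\qquad\pi_Hr_Hs_H=\pi_H.\tag{2}$$

### 2.1 Functions With Slopes in $R^n$

**Theorem 7** (Brunck et al., 2026, Thm. 1)**.** *For every $n$, the function $F_n$ is represented by a ReLU network with rational weights and two hidden layers.*

Clearing denominators, we fix $\lambda_n\in\mathbb N$ with $\lambda_nF_n\in\operatorname{ReLU}^{\mathbb Z}_n(2)$. The next lemma combines this with the decomposition of Wang & Sun (2005). Since we need control of the coefficients, a proof is given in Appendix A.1.

**Lemma 8.** *A function $f$ on $\mathbb R^n$ satisfies $\operatorname{lay}(f)<\infty$ if and only if it is CPWL with slopes in $R^n$. In this case, $\operatorname{lay}(f)\le\lceil\log_2(n+1)\rceil$ and $\operatorname{lay}(\lambda_nf)\le2$.*

### 2.2 The Algebra of Lattice Polytopes

The rational span of the indicator functions of lattice polytopes in $\mathbb R^n$ has a bilinear product with $\mathbf 1_A\cdot\mathbf 1_B=\mathbf 1_{A+B}$; see Pukhlikov & Khovanskii (1992) or Barvinok (2002, Ch. I). Let $\Pi$ be the commutative algebra obtained by identifying lattice translates, and let $[P]$ be the class of $P$. The class of a point is $1$. Counting lattice points defines a linear map $\#\colon\Pi\to\mathbb Q$.

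**Lemma 9.** *If $A,B$ are lattice polytopes and $C=\operatorname{conv}(A\cup B)$, then $([C]-[A])([C]-[B])=0$. Moreover, $[P]-1$ is nilpotent for every lattice polytope $P$.*

The proof is in Appendix A.2. As in McMullen (1989), the power series for $\log[P]$ therefore terminates, and $\log[A+B]=\log[A]+\log[B]$.

Every function in $\operatorname{ReLU}_n^{\mathbb Z,0}(k)$ is a difference $h_A-h_B$ of support functions of lattice polytopes (Haase et al., 2023, Thm. 8). Define

$$\Lambda(h_A-h_B)=\log[A]-\log[B],\qquad\ell=\#\circ\Lambda .$$

This is well defined, because $h_A-h_B=h_{A'}-h_{B'}$ means $A+B'=A'+B$. Both maps are additive, and we extend them $\mathbb Q$-linearly. The map $\ell$ vanishes on linear functions. It is invariant under coordinate permutations and under $x\mapsto-x$.

Since $\#[tP]=\#\exp(t\log[P])$ for $t\in\mathbb N$, the number $\ell(h_P)$ is the linear coefficient of the Ehrhart polynomial of $P$. Its Minkowski additivity is known; see Böröczky & Ludwig (2019). The standard $d$-simplex has support function $F_d$ and Ehrhart polynomial $\binom{t+d}{d}$, so

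$$\ell(F_d)=1+\frac12+\dots+\frac1d.\tag{3}$$

Let $\mathbb Z_{(p)}$ be the ring of rationals with denominator prime to $p$. If $d$ is a power of $p$, then (3) shows that $d\,\ell(F_d)$ is a unit of $\mathbb Z_{(p)}$.

## 3 Results and Proofs

We compare three $R$-modules of $G$-invariant functions on $\mathbb R^n$:

- $\mathcal E_G(k)$ consists of the functions represented by $G$-networks with $k$ hidden layers and weights in $R$.
- $\mathcal A_G(k)$ consists of the invariant $f$ with $f\pi_H\in\operatorname{ReLU}^R_n(k)$ for all $H\le G$.
- $\mathcal T_G(k)$ consists of the finite sums of functions $\operatorname{Tr}_H^Gg$, where $H\le G$ and $g=g\pi_H\in\operatorname{ReLU}_n^R(k)$.

Sections 3.1 and 3.2 establish, for $k\ge2$, the chain

$$\mathcal T_G(k)\subseteq\mathcal E_G(k)\subseteq\mathcal A_G(k)\subseteq\mathcal T_G(k+1).$$

Section 3.3 bounds the denominator of $\ell$, and Section 3.4 derives the main results.

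### 3.1 Averaging the Inputs of an Equivariant Network

**Lemma 10.** *For all $k\ge0$, we have $\mathcal T_G(k)\subseteq\mathcal E_G(k)\subseteq\mathcal A_G(k)$.*

*Proof.* Let $g=g\pi_H\in\operatorname{ReLU}^R_n(k)$. By (2), $g=gr_Hs_H$. For each coset $H\gamma$, take a copy of a network for $gr_H$ and feed it with $s_H\gamma x$, which depends only on the coset. Add the outputs. If $\delta\in G$ sends the copy $H\gamma$ to the copy $H\gamma\delta^{-1}$, this is a $G$-network for $\operatorname{Tr}_H^Gg$. This proves the first inclusion.

Now let a $G$-network represent $f$, let $H\le G$, and evaluate the network at $\pi_Hx$. All neurons in one $H$-orbit receive the same value. Hence summing over an orbit commutes with the activation.

Let $O'$ and $O$ be $H$-orbits in consecutive layers, and let $w_{ab}$ be the weight from $b\in O'$ to $a\in O$. By equivariance, $w_{OO'}=\sum_{a\in O}w_{ab}\in R$ does not depend on $b\in O'$. So the orbit sums in all layers are computed by a network with one neuron per orbit and weights $w_{OO'}$. Its input is $s_H\pi_Hx=s_Hx$, and its output is $f(\pi_Hx)$. ∎

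**Lemma 11.** *For $K\le G$, the map $\operatorname{Tr}_K^G$ sends $\mathcal T_K(k)$ into $\mathcal T_G(k)$ and $\mathcal A_K(k)$ into $\mathcal A_G(k)$.*

*Proof.* The first claim follows by composing transfers. Let $g\in\mathcal A_K(k)$ and $H\le G$. The group $H$ acts on the cosets $K\gamma$ by right multiplication, and $g\gamma\pi_H$ depends only on the orbit of $K\gamma$. This orbit has size $c=[H:L]$, where $L=H\cap\gamma^{-1}K\gamma$. It suffices to show that $c\,g\gamma\pi_H\in\operatorname{ReLU}^R_n(k)$.

The function $g'=g\gamma\pi_L=g\pi_{\gamma L\gamma^{-1}}\gamma$ lies in $\operatorname{ReLU}^R_n(k)$. Let $T$ be the sum of a system of representatives of $L\backslash H$. Then $T$ is integral and $\pi_LT=c\,\pi_H$, so

$$c\,g(\gamma\pi_Hx)=c\,g'(Tx/c).$$

A network for $y\mapsto c\,g'(y/c)$ arises from one for $g'$ by multiplying all biases by $c$. ∎

### 3.2 Constructing Equivariant Networks

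For $G\ne1$, let $\Sigma$ be the set of points of $\mathbb R^n$ fixed by some non-identity element of $G$. This set is $G$-stable.

**Proposition 12.** *Let $G\neq1$ and $k\ge2$. If $f\in\operatorname{ReLU}_n^R(k)$ is $G$-invariant and vanishes on $\Sigma$, then $f=\operatorname{Tr}_1^Gg$ for some $g\in\operatorname{ReLU}_n^R(k+1)$.*

*Proof.* Call an ordered partition $B=(B_1,\dots,B_m)$ of $[n]$ into non-empty blocks *free* if only the identity of $G$ maps every block to itself. Partitions into singletons are free, and the partition with one block is not. For free $B$, put

$$\psi_B(x)=\bigl(\min\{x_i-x_j: 1\le l<m,\ i\in B_l,\ j\in B_{l+1}\}\bigr)_+ .$$

If $\psi_B(x)>0$, then $B$ is determined by $x$ and the block sizes. Therefore, for every $x$,

$$\psi_B(\gamma x)>0\quad\text{for at most one }\gamma\in G.\tag{4}$$

Fix $x$, and let $\varepsilon=\max_B\psi_B(x)$, with $B$ ranging over the free partitions. Sort the coordinates of $x$ in decreasing order, and cut at all gaps larger than $\varepsilon$. The resulting partition is not free, by the choice of $\varepsilon$. Replacing each coordinate by the largest one in its block thus gives a point of $\Sigma$, and changes no coordinate by more than $n\varepsilon$. Since $f$ is Lipschitz and vanishes on $\Sigma$, there is a constant $M$ with $|f|\le M\max_B\psi_B$. We take $M$ to be a positive integer multiple of $\lambda_n$.

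List the functions $M\psi_B$ as $\psi_1,\dots,\psi_e$, and set $\varphi_j=\operatorname{Tr}_1^G(\psi_1+\dots+\psi_j)$. All these functions lie in $\operatorname{ReLU}^R_n(2)$ by Lemma 8. Moreover, $\varphi_0=0$ and $\varphi_e\ge|f|$. Define

$$\operatorname{clip}(a,b)=(a+b)_+-(a-b)_+-b .$$

This equals $0$ if $b=0$, and equals $a$ if $b\ge|a|$. The functions

$$g_j=\operatorname{clip}(f,\varphi_{j-1}+\psi_j)-\operatorname{clip}(f,\varphi_{j-1})$$

lie in $\operatorname{ReLU}^R_n(k+1)$. Because $f$ and $\varphi_{j-1}$ are invariant, (4) gives

$$\operatorname{Tr}_1^Gg_j=\operatorname{clip}(f,\varphi_j)-\operatorname{clip}(f,\varphi_{j-1}).$$

Summing over $j$ yields $\operatorname{Tr}_1^G(g_1+\dots+g_e)=f$. ∎

We next introduce the operator that prepares a function for Proposition 12. Let $\mu(H)=\mu(1,H)$ be the Möbius function of the subgroup lattice of $G$. It is integer-valued and invariant under conjugation, and $\mu(1)=1$. Weisner's theorem (Stanley, 2012, Cor. 3.9.3, in dual form) states that

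$$\sum_{H:\ \langle H,K\rangle=L}\mu(H)=0\qquad\text{whenever }1\ne K\le L\le G.\tag{5}$$

For $G$-invariant $f$, define the $G$-invariant function

$$\Theta f=\sum_{H\le G}\mu(H)\,f\pi_H .$$

If $G$ is a $p$-group, let $J$ be the ideal of the group ring $\mathbb Z[G]$ generated by $p$ and all $\gamma-1$ with $\gamma\in G$. It is a standard fact that the augmentation ideal of $\mathbb F_p[G]$ is nilpotent for a $p$-group $G$. Hence, for each $c\ge0$, we have $J^j\subseteq p^c\,\mathbb Z[G]$ for large $j$.

**Proposition 13.** *Let $G$ be a $p$-group, let $f$ be a $G$-invariant CPWL function, and let $\Gamma$ be a $G$-stable subgroup of $R^n$. If $f\pi_L$ has slopes in $\Gamma$ for all subgroups $L\ne1$, then $(\Theta f)\pi_K$ has slopes in $J\Gamma$ for all subgroups $K\ne1$.*

*Proof.* We have $(\Theta f)\pi_K=\sum_H\mu(H)f\pi_H\pi_K$. The group $K$ acts on the subgroups $H$ by conjugation. The summands are constant on its orbits, since $f\gamma\pi_H\gamma^{-1}\pi_K=f\pi_H\pi_K$ for $\gamma\in K$.

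Consider an orbit of size $c>1$, so that $p\mid c$. Let $H$ belong to it, let $K'$ be the normalizer of $H$ in $K$, and put $L=HK'$. Then $H\ne1$, hence $L\ne1$, and

$$f\pi_H\pi_K=f\pi_H\pi_{K'}\pi_K=(f\pi_L)\pi_K .$$

Every slope of $c\,f\pi_H\pi_K$ is therefore $c\,\pi_Ka$ for a slope $a$ of $f\pi_L$. The vector $a$ lies in $\Gamma$ and is fixed by $K'$. Thus

$$c\,\pi_Ka=\sum_{\gamma K'\in K/K'}\gamma a=ca+\sum_{\gamma K'\in K/K'}(\gamma-1)a\in J\Gamma .$$

The remaining subgroups $H$ are normalized by $K$, and for these $f\pi_H\pi_K=f\pi_{HK}$. Collect the terms with $HK=L$. Their coefficients are the terms of (5) that are fixed under conjugation by $K$. The other terms of (5) form orbits of size divisible by $p$. So the total coefficient of $f\pi_L$ is divisible by $p$, and this contribution has slopes in $p\Gamma\subseteq J\Gamma$. ∎

**Theorem 14.** *For all $n$, all $G\le S_n$, and all $k\ge2$, we have $\mathcal A_G(k)\subseteq\mathcal T_G(k+1)$.*

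*Proof.* We use induction on $|G|$, simultaneously for all $n$. The case $G=1$ is clear. Let $f\in\mathcal A_G(k)$.

Suppose that $|G|$ is not a prime power. For each Sylow subgroup $P$, induction gives $f\in\mathcal T_P(k+1)$. By Lemma 11, $[G:P]f=\operatorname{Tr}_P^Gf\in\mathcal T_G(k+1)$. The indices $[G:P]$ have greatest common divisor $1$, so $f\in\mathcal T_G(k+1)$. From now on, let $G\ne1$ be a $p$-group.

*Step 1: $\Theta f-f$ lies in both $\mathcal A_G(k)$ and $\mathcal T_G(k+1)$.* Let $H\ne1$ be a subgroup with normalizer $W$. The sum of $f\pi_{H'}$ over the conjugates $H'$ of $H$ is $\operatorname{Tr}_W^G(f\pi_H)$. By Lemma 11, it is enough to show that $f\pi_H$ lies in $\mathcal A_W(k)$ and in $\mathcal T_W(k+1)$. The first holds because $f\pi_H$ is $W$-invariant and $f\pi_H\pi_L=f\pi_{HL}$ for $L\le W$.

For the second, write $s=s_H$ and $r=r_H$. The group $W$ permutes the $m$ orbits of $H$. Let $\overline W\le S_m$ be the resulting permutation group, so that $s\gamma=\bar\gamma s$ for $\gamma\in W$. As $H$ acts trivially on its orbits, $|\overline W|<|G|$.

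Put $\bar f=f\pi_Hr$. Then $\bar fs=f\pi_H$ by (2), and so $\bar f$ is $\overline W$-invariant. If $\overline L\le\overline W$ has full preimage $L\le W$, then $H\le L$ and $\pi_{\overline L}s=s\pi_L$. Consequently,

$$\bar f\pi_{\overline L}=\bar f\pi_{\overline L}sr=f\pi_Lr\in\operatorname{ReLU}^R_m(k).$$

Thus $\bar f\in\mathcal A_{\overline W}(k)$. By induction, $\bar f$ is a sum of terms $\operatorname{Tr}_{\overline L}^{\overline W}g$ with $g=g\pi_{\overline L}\in\operatorname{ReLU}^R_m(k+1)$. Composing such a term with $s$ gives $\operatorname{Tr}_L^W(gs)$, and $gs\pi_L=gs$. Hence $f\pi_H\in\mathcal T_W(k+1)$.

*Step 2: iteration.* Write $\lambda_n|G|=p^cb$ with $p\nmid b$. Choose $j$ with $J^j\subseteq p^c\,\mathbb Z[G]$, and put $f'=\Theta^jf$. Applying Step 1 to $f,\Theta f,\Theta^2f,\dots$ gives

$$f'\in\mathcal A_G(k),\qquad f'-f\in\mathcal T_G(k+1).$$

Applying Proposition 13 with $\Gamma=R^n,JR^n,J^2R^n,\dots$ shows that $f'\pi_K$ has slopes in $p^cR^n$ for every $K\ne1$. It remains to prove that $f'\in\mathcal T_G(k+1)$.

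*Step 3: removing the values on $\Sigma$.* Let $M\in\mathbb N$ be a Lipschitz constant of $p^{-c}f'$ for the norm $\|\cdot\|_1$, and define

$$u(x)=\max_{1\ne K\le G}\Bigl(p^{-c}f'(\pi_Kx)-M\sum_{\gamma\in K}\|\gamma x-x\|_1\Bigr).$$

This function is CPWL with slopes in $R^n$. Since $\|\pi_Kx-x\|_1\le\sum_{\gamma\in K}\|\gamma x-x\|_1$, every term in the maximum is at most $p^{-c}f'(x)$. Equality holds if $K$ fixes $x$. Hence $u=p^{-c}f'$ on $\Sigma$.

By Lemma 8, $v=\operatorname{Tr}_1^G(\lambda_nu)$ lies in $\mathcal T_G(2)\subseteq\operatorname{ReLU}^R_n(2)$. On $\Sigma$, we have $v=\lambda_n|G|p^{-c}f'=bf'$. So Proposition 12 applies to $bf'-v$, and we obtain $bf'\in\mathcal T_G(k+1)$. Also $|G|f'=\operatorname{Tr}_1^Gf'\in\mathcal T_G(k)$. As $b$ and $|G|$ are coprime, $f'\in\mathcal T_G(k+1)$. ∎

### 3.3 The Denominator of the Linear Ehrhart Coefficient

**Proposition 15.** *Let $p\nmid N$ be prime, and let $k\ge1$.*

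*(a) If $f\in\operatorname{ReLU}_n^{R,0}(k)$, then $p^{k-1}\ell(f)\in\mathbb Z_{(p)}$.*

*(b) If $p=2$ and $g\in\operatorname{ReLU}_n^{R,0}(k-1)$ satisfies $g(-x)=g(x)$, then $2^{k-1}\ell(g_+)\in2\mathbb Z_{(2)}$.*

*Proof.* Let $\Pi_p$ be the $\mathbb Z_{(p)}$-span of the classes $[P]$. It is a subring of $\Pi$ on which $\#$ takes values in $\mathbb Z_{(p)}$. Any element of $\Pi_p$ that differs from $1$ by a nilpotent element is invertible in $\Pi_p$. Put $q=p^{k-1}$.

(a) We prove $q\Lambda(f)\in\Pi_p$ by induction on $k$. Since $R\subseteq\mathbb Z_{(p)}$, it suffices to treat $f=g_+$ with $g\in\operatorname{ReLU}^{R,0}_n(k-1)$. After multiplying by a power of $N$, which is a unit of $\mathbb Z_{(p)}$, we may write $g=h_A-h_B$ with lattice polytopes $A,B$. Then $g_+=h_C-h_B$ with $C=\operatorname{conv}(A\cup B)$.

Put $\alpha=\Lambda(g)$ and $\beta=\Lambda(g_+)$. Both are nilpotent. We have $q\alpha\in p\,\Pi_p$: for $k=1$ because $\alpha=0$, and for $k\ge2$ by induction.

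Dividing the relation of Lemma 9 by $[B]^2$ gives $(e^\beta-e^\alpha)(e^\beta-1)=0$. The two factors equal $\beta-\alpha$ and $\beta$ up to units of $\Pi$. Hence $\beta^2=\alpha\beta$, and so

$$e^{q\beta}-1=q\beta\,U,\qquad U=\sum_{j\ge0}\frac{(q\alpha)^j}{(j+1)!}.$$

The exponent of $p$ in $(j+1)!$ is at most $j$, so $U\in\Pi_p$. Moreover, $U-1$ is nilpotent. Since $e^{q\beta}=[qC][qB]^{-1}$, we conclude that

$$q\beta=\bigl([qC]-[qB]\bigr)\,Y,\qquad Y=[qB]^{-1}U^{-1}\in\Pi_p.\tag{6}$$

This proves (a).

(b) Replace $A$ and $B$ by $A+(-B)$ and $B+(-B)$. As $g$ is even, $A$, $B$, and $C$ are now symmetric about the origin. Let $\iota$ be the automorphism of $\Pi$ induced by $x\mapsto-x$. It preserves $\Pi_2$ and $\#$, and it fixes $Y$.

Let $P$ be a lattice polytope that is symmetric about the origin. Then $P\setminus\{0\}$ is the disjoint union of the relative interiors of $F$ and $\operatorname{conv}(\{0\}\cup F)$, where $F$ runs over the non-empty proper faces. These faces come in pairs $F\ne-F$. The indicator function of each relative interior is an integer combination of indicator functions of lattice polytopes. Hence $[P]=1+w+\iota w$ for some $w\in\Pi_2$.

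It follows that $[qC]-[qB]=w'+\iota w'$ with $w'\in\Pi_2$. Now (6) gives $\#(q\beta)=2\,\#(w'Y)\in2\mathbb Z_{(2)}$. ∎

### 3.4 Proofs of Main Results

*Proof of Theorem 2.* Lemma 10 gives $D\le\operatorname{lay}_G(f)$, and Lemma 8 describes when $D$ is finite. If it is finite, let $k=\max\{D,2\}$. Then $f\in\mathcal A_G(k)\subseteq\mathcal T_G(k+1)\subseteq\mathcal E_G(k+1)$ by Theorem 14 and Lemma 10. Applying Lemma 8 to the functions $g$ in the definition of $\mathcal T_G(k+1)$ also gives $f\in\mathcal T_G(\lceil\log_2(n+1)\rceil)$. ∎

*Proof of Corollary 3.* The function $F_n\pi_H$ is the maximum of $0$ and the orbit means. Its non-zero slopes are the vectors $\mathbf 1_O/|O|$, where $O$ is an orbit of $H$.

(a) If every prime factor of $|G|$ divides $N$, use (1). Otherwise, $G$ has a subgroup of prime order $p\nmid N$. This subgroup has an orbit of size $p$, and $1/p\notin R$.

(b) Each matrix $\nu\pi_H$ is integral, and $\tilde f(y)=\nu f(y/\nu)$ lies in $\operatorname{ReLU}^R_n(k)$. So $\nu f\pi_H=\tilde f\circ(\nu\pi_H)\in\operatorname{ReLU}^R_n(k)$, and Theorem 2 applies. Every $j\le n$ is the size of an orbit of a subgroup of $S_n$. The slope condition for $\lambda F_n$ therefore says precisely that $\nu\mid\lambda$. ∎

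We will use the inclusion–exclusion identity

$$\min_{i\in I}a_i=\sum_{\emptyset\ne S\subseteq I}(-1)^{|S|-1}\max_{i\in S}a_i.\tag{7}$$

*Proof of Theorem 4.* Let $m=2^k$, and let $G=\{1,\tau\}$ act on $\mathbb R^m\times\mathbb R^m$ by $\tau(x,y)=(y,x)$. Put

$$\rho(z)=F_m(z)+F_m(-z),\qquad f(x,y)=\rho(x-y).$$

The function $\rho$ is the maximum minus the minimum of $0,z_1,\dots,z_m$. As $m+1$ is odd, the maximum of all these numbers cancels when we insert (7). Only maxima of at most $2^k$ numbers remain, so $\operatorname{lay}(\rho)\le k$.

By (3), $2^{k-1}\ell(\rho)=m\,\ell(F_m)$ is a unit of $\mathbb Z_{(2)}$. Setting the biases of a network for $g$ to zero gives a network for $\lim_{t\to\infty}g(tx)/t$, so biases do not help to represent $\rho$. Proposition 15(a) thus excludes $k-1$ hidden layers. Since $f\pi_G=0$, we get $D=k$.

By Theorem 2, it remains to exclude a $G$-network for $f$ with $k$ hidden layers. The last hidden layer of such a network consists of swapped pairs and fixed neurons. Up to a constant, $f$ is then an $R$-linear combination of functions of two types:

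1. $g+g\tau$ with $g\in\operatorname{ReLU}^R_{2m}(k)$;
2. $u_+$ with $u=u\tau\in\operatorname{ReLU}^R_{2m}(k-1)$.

Choose a finite arrangement of hyperplanes such that all these $g$ and $u$ are affine on its closed cells. Include the zero sets of the non-constant affine pieces of the functions $u$. Choose a point $(w,w)$ that lies only on those hyperplanes that contain the whole diagonal, and define

$$\partial g(z)=\lim_{\varepsilon\downarrow0}\frac{g(w+\varepsilon z,w)-g(w,w)}{\varepsilon}.$$

For any CPWL function $u$, the function $\partial(u_+)$ is $\partial u$, $0$, or $(\partial u)_+$, according to whether $u(w,w)$ is positive, negative, or zero. So the linear operator $\partial$ maps $\operatorname{ReLU}^R_{2m}(j)$ into $\operatorname{ReLU}^{R,0}_m(j)$ for every $j$. Clearly $\partial f=\rho$.

Near $(w,w)$, every closed cell containing this point contains the diagonal and is invariant under small translations along it. Hence each of our functions $g$ has a linear form $l_g$ with coefficients in $R$ such that $g(x+z,y+z)=g(x,y)+l_g(z)$ for $(x,y)$ near $(w,w)$ and small $z$. It follows that

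$$\partial(g\tau)(z)=\partial g(-z)+l_g(z),\tag{8}$$

and the same holds for the functions $u$.

We claim that $2^{k-1}\ell\circ\partial$ takes values in $2\mathbb Z_{(2)}$ on both types.

- For the first type, (8) gives $\ell(\partial(g+g\tau))=2\ell(\partial g)$. Apply Proposition 15(a).
- If $u(w,w)\ne0$, then $\partial(u_+)\in\operatorname{ReLU}_m^{R,0}(k-1)$. Apply Proposition 15(a) with $k-1$ in place of $k$.
- If $u(w,w)=0$, then $l_u=0$ by the choice of $w$. So $\partial u$ is even by (8). Apply Proposition 15(b).

Therefore $2^{k-1}\ell(\rho)\in2\mathbb Z_{(2)}$, a contradiction. ∎

*Proof of Theorem 5.* Suppose that $g\in\operatorname{ReLU}^R_n(k)$. Since $F_n$ is not affine, $k\ge1$. Replacing $g$ by $\lim_{t\to\infty}g(tx)/t$ preserves the assumed identity, so we may take $g\in\operatorname{ReLU}^{R,0}_n(k)$.

Let $d=p^t$ satisfy $p^t\le n<p^{t+1}$, and define

$$\Phi(f)=\sum_{S\subseteq[n],\ |S|=d}\ell(f|_S),$$

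where $f|_S$ arises by setting the variables outside $S$ to zero. The map $\Phi$ is $\mathbb Q$-linear and invariant under $S_n$. Averaging therefore does not change it, and

$$\Phi(g)=\Phi(\lambda F_n)=\lambda\binom nd\,\ell(F_d).$$

By Lucas' theorem, $\binom nd\equiv\lfloor n/d\rfloor\not\equiv0\pmod p$. Together with (3), this shows that $p^t\Phi(g)$ is a unit of $\mathbb Z_{(p)}$. On the other hand, $p^{k-1}\Phi(g)\in\mathbb Z_{(p)}$ by Proposition 15(a). Hence $k\ge t+1=\lceil\log_p(n+1)\rceil$. ∎

*Proof of Corollary 6.* The lower bound is Theorem 5 with $\lambda=n+1$ and $p=2$. For the upper bound, we use that $m!\,F_m\in\operatorname{ReLU}^{\mathbb Z}_m(2)$ for all $m$. This result is due to Tallavarjula and Rastegar, as stated in Cheng (2026, Sec. 1.1), and is needed only here.

If $H\le S_n$ has $m$ orbits, then

$$f(\pi_Hx)=m!\,F_m(y),\qquad y_O=\frac{(n+1)!}{m!\,|O|}\sum_{i\in O}x_i .$$

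The coefficients are integers, because $(n+1)!/m!$ is a product of $n+1-m\ge|O|$ consecutive integers. So $D\le2$, and Theorem 2 gives $\operatorname{lay}_{S_n}(f)\le3$. ∎

## 4 Conclusions

With $N$-ary weights, sharing weights is a real restriction. It forces the function to remain representable, at the same depth, after its inputs have been averaged over any subgroup. Theorem 2 shows that, from two hidden layers on, this condition is sufficient up to one further layer.

The proof also gives a normal form. It suffices to add up terms that sum the inputs over the orbits of a subgroup, apply an ordinary network, and sum over the cosets. By Corollary 6, leaving out the first of these steps can raise the number of hidden layers from three to $\lceil\log_2(n+1)\rceil$.

We have not tried to control the width. We have also shown the need for the extra layer only for odd $N$. Finally, averaging the inputs can make a function unrepresentable, but we know no case in which it raises the depth by a finite amount.

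**Question 16.** If the number $D$ in Theorem 2 is finite, is it equal to $\operatorname{lay}(f)$?

A positive answer would mean that, for functions with $\operatorname{lay}(f)\ge2$, weight sharing is either impossible or costs at most one layer.

## A Appendix: Deferred Proofs

### A.1 Proof of Lemma 8

A network with weights in $R$ represents a CPWL function with slopes in $R^n$, by induction on the layers. Conversely, let $f$ be such a function. Every CPWL function on $\mathbb R^n$ is a minimum of maxima of its own affine pieces (Ovchinnikov, 2002). By (7), $f$ is an integer combination of maxima of affine functions with slopes in $R^n$.

Consider one such maximum with at least $n+2$ terms $l_i$. By Radon's theorem, the indices split into non-empty sets $I$ and $I'$ whose slopes have intersecting convex hulls. So a convex combination of the $l_i$ with $i\in I$ differs by a constant from a convex combination of those with $i\in I'$. After exchanging $I$ and $I'$ if necessary, $\max_{i\in I}l_i\ge\min_{j\in I'}l_j$ holds everywhere. Then (7) gives

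$$\max_{i\in I}l_i=\min_{j\in I'}\ \max_{i\in I\cup\{j\}}l_i=\sum_{\emptyset\ne S\subseteq I'}(-1)^{|S|-1}\max_{i\in I\cup S}l_i .$$

This expresses the maximum over $I\cup I'$ as an integer combination of maxima with fewer terms.

Repeating the step, we write $f$ as an integer combination of functions $l_0+F_n(l_1-l_0,\dots,l_n-l_0)$, where the $l_i$ are affine with slopes in $R^n$. Both bounds now follow from $F_n\in\operatorname{ReLU}_n^{\mathbb Z}(\lceil\log_2(n+1)\rceil)$ and $\lambda_nF_n\in\operatorname{ReLU}^{\mathbb Z}_n(2)$. ∎

### A.2 Proof of Lemma 9

A point of $2C$ has the form $2ta+2(1-t)b$ with $a\in A$, $b\in B$, and $t\in[0,1]$. It lies in $C+A$ if $t\ge\frac12$, and in $C+B$ if $t\le\frac12$. Hence $(C+A)\cup(C+B)=2C$.

Convex bodies $X,Y$ with convex union satisfy $(X\cup Y)+(X\cap Y)=X+Y$ (Schneider, 2014, Sec. 3.1). Taking $X=C+A$ and $Y=C+B$ and cancelling $2C$, we get $X\cap Y=A+B$. Therefore

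$$\mathbf 1_{2C}+\mathbf 1_{A+B}=\mathbf 1_{C+A}+\mathbf 1_{C+B},$$

which is the asserted relation.

For the second claim, use induction on the number of vertices. A point has class $1$. If $P=\operatorname{conv}(A\cup\{v\})$, where $A$ has fewer vertices, the relation gives $([P]-1)^2=([P]-1)([A]-1)$. The right-hand side is nilpotent by induction. ∎
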